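# LENGTH OF THE CONTAMINATION PATH IN STOCHASTIC PROGRAMMING WITH RECOURSE. DISTRIBUTION-FREE BOUNDS

Claude

*Autonomous unpublished manuscript*

Two-stage linear programs with deterministic matrices and random costs and right-hand sides are studied under contamination of one distribution by another. Suppose that the program is well defined and solvable for both distributions, and that some decision has finite expected cost under both. We prove that the path of least-norm optimal solutions is at most $C$ times as long as the distance between its ends, where $C$ depends on the matrices only. The Gâteaux differential therefore exists at almost every point of every such contamination segment, without densities, smoothness, growth conditions or complete recourse. For integer matrices, integer first-stage decisions and mixed-integer recourse, the number of changes of the decision is bounded in the same way. For convex penalty models with a random shift and a random linear cost, we characterize the penalties, affine on no line, for which a bound of this kind holds. With a random technology matrix, finite length and almost everywhere differentiability can both fail.

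*Key words:* Stochastic Programming, Contamination, Stability, Gâteaux Differential, Bounded Variation, Integer Recourse, Parametric Programming.

We deal with the two-stage stochastic program

$$\text{minimize } f(x;F)=c^Tx+E_F\,\varphi(x;z)\quad\text{on the set }\mathcal X=\{x\in\mathbb R^n: Px\le p\},\tag{1}$$

$$\varphi(x;z)=\inf\{q^Ty:\ Tx+Wy=h,\ y\ge0\}.\tag{2}$$

The matrices $P,T,W$ are deterministic, and $W$ has full row rank, which can always be arranged by slack variables. The vector $z=(q,h)$ has distribution $F$. We put $f=+\infty$ outside $\mathcal X$ and write $|\cdot|$ for the Euclidean norm.

We call $F$ *admissible* if, almost surely, $\varphi(x;z)\ge-k(z)(1+|x|)$ for all $x$, with $k$ integrable. For instance, every distribution with $q\ge0$ is admissible. The optimal solution of least norm is denoted by $x(F)$. A basic example of (2) is simple recourse,

$$\varphi(x;b)=\sum_{i=1}^m q_i\,(a_i^Tx-b_i)^+,\qquad q_i\ge 0.\tag{3}$$

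To test how much the decision depends on $F$, Dupačová [7] proposed to follow it along the contaminated distributions

$$F_t=(1-t)F+tG,\qquad 0\le t\le1 .$$

She computed the Gâteaux differential $dx(F;G-F)$, that is, the right derivative of $x(F_t)$ at $t=0$, for twice continuously differentiable objectives satisfying a second order sufficient condition. Later results on Lipschitz continuity and differentiability of solutions [6, 16, 17] need less smoothness, but they still rest on quadratic growth or strong convexity. These properties depend on the very distribution that is in doubt. The contamination bounds that hold for general distributions [8] concern the optimal value, which is concave in $t$.

We ask what can be said about the optimal *solutions* for general $F$ and $G$. Convexity alone gives little: the minimizers of the convex combinations of two smooth convex functions on the plane can form a curve of infinite length [1]. Alexandrov's theorem gives differentiability with respect to $c$ for almost every $c$, but says nothing along a prescribed segment.

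For (1), (2) we shall nevertheless prove

$$\operatorname{var}_{0\le t\le 1}x(F_t)\le C(P,T,W)\,|x(G)-x(F)|.$$

Here var is the total variation, so jumps are counted. Thus two solved programs bound the movement of the decision over all levels of contamination. We then derive differentiability on finite families of mixtures and bounds on the number of breakpoints. The last two theorems describe the limits of the result.

Several tools come from earlier work. Sign-compatible exchanges between two solutions are the standard device of proximity theorems [3, 12]. The Lemma below is a form of the basis decomposition of Walkup and Wets [20]. That finitely many first-stage directions suffice for any number of scenarios is known from stochastic integer programming [4, 11]. Length bounds from angle conditions are known for steepest descent and self-contracted curves [5, 14]. The new step is a two-sided cone condition, (8) below, which holds at every interior point of the contamination path.

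Let $\mathcal A\subset\mathbb R^n$ be a finite set containing the coordinate unit vectors. Vectors $u,v$ are *conformal* if $(a^Tu)(a^Tv)\ge0$ for all $a\in\mathcal A$. A lower semicontinuous convex function $f:\mathbb R^n\to(-\infty,+\infty]$ will be called *$\mathcal A$-convex* if

$$f(x+u)+f(x+v)\le f(x)+f(x+u+v)\quad\text{for all $x$ and all conformal }u,v.\tag{4}$$

The class contains the linear functions and $|x|^2$. It is closed under translations and positive linear combinations.

**Lemma.** *Let $\mathcal A$ consist of the coordinate unit vectors, the rows of $P$ and the rows of all matrices $W_B^{-1}T$, where $W_B$ is a basis of $W$. Then $f(\cdot\,;F)$ is $\mathcal A$-convex for every admissible $F$.*

**Proof.** The function $\varphi(\cdot\,;z)$ is almost surely polyhedral and convex. Hence $f(\cdot\,;F)$ is convex, and it is lower semicontinuous by Fatou's lemma.

Let $u,v$ be conformal and put $d=u+v$. If $x$ and $x+d$ belong to $\mathcal X$, so do $x+u$ and $x+v$, because the rows of $P$ are in $\mathcal A$.

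Denote by $e_B(d)$ the basic solution of $We=-Td$ for the basis $B$. It is linear in $d$. The vectors $e_B(u)$ and $e_B(v)$ have no components of opposite signs, so both lie in every closed orthant containing $e_B(d)$.

Let $y,y'$ be feasible in (2) for $x$ and $x+d$, and let $O$ be a closed orthant containing $e=y'-y$. The vertices of the pointed polyhedron $\{\tilde e\in O:W\tilde e=-Td\}$ are basic solutions. Therefore

$$e=e_0+\sum_B\theta_B\,e_B(d),\qquad e_0\in O,\quad We_0=0,\quad \theta_B>0,\quad \sum_B\theta_B=1,\tag{5}$$

where the sum runs over some bases with $e_B(d)\in O$. Put $e'=\sum_B\theta_Be_B(u)$. Both $e'$ and $e-e'$ lie in $O$, so $y+e'$ and $y'-e'$ lie componentwise between $y$ and $y'$. They are thus feasible for $x+u$ and $x+v$, and their total cost is $q^Ty+q^Ty'$. Taking infima and expectations gives (4). ∎

For $d\ne0$ let $K(d)$ be the cone of all $u$ such that, for each $a\in\mathcal A$, the number $a^Tu$ is zero or has the same strict sign as $a^Td$. This is a pointed polyhedral cone containing $d$, and any two of its elements are conformal. Let $R(d)$ be the set of unit generators of its extreme rays. The union $R$ of all $R(d)$ is finite and symmetric. Define

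$$\gamma=\min\{\operatorname{dist}(0,\operatorname{conv}\tau):\ \emptyset\ne\tau\subset R,\ 0\notin\operatorname{conv}\tau\},\qquad C=(5/\gamma)^{n+1}.$$

Then $0<\gamma\le1$, and both numbers depend on $\mathcal A$ only. We start with the general result.

**Theorem 1.** *Assume:*

(i) *$f_0,f_1$ are $\mathcal A$-convex, and there is a point at which both are finite.*

(ii) *Each of $f_0,f_1$ attains its minimum.*

*Put $f_t=(1-t)f_0+tf_1$ for $0<t<1$ and choose any $\xi_0,\xi_1\in\mathbb R^n$.*

*Then:* (a) *Every $f_t$ attains its minimum.*

(b) *Let $x(t)$ be the minimizer of $f_t$ nearest to $(1-t)\xi_0+t\xi_1$, and let $D=|x(1)-x(0)|$. Then*

$$|x(t)-x(0)|+|x(1)-x(t)|\le D/\gamma,\qquad 0\le t\le 1,\tag{6}$$

$$\operatorname{var}_{0\le t\le1}x(t)\le CD.\tag{7}$$

**Proof.** Suppose first that every $f_t$, $0\le t\le1$, has exactly one minimizer. Fix $t\in(0,1)$. Both $f_0$ and $f_1$ are finite at $x(t)$. Consider the sets of descent directions

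$$\Gamma_i=\{u:\ f_i(x(t)+\varepsilon u)<f_i(x(t))\text{ for some }\varepsilon>0\},\qquad i=0,1.$$

By convexity, the defining inequality persists for all smaller $\varepsilon>0$, and the $\Gamma_i$ are convex cones not containing $0$. They are disjoint, since $x(t)$ minimizes $f_t$.

Let $d=x(s)-x(t)\neq0$ and $r\in R(d)$. For small $\varepsilon>0$ the vectors $\varepsilon r$ and $d-\varepsilon r$ are conformal. Hence

$$f_s(x(t)+\varepsilon r)+f_s(x(s)-\varepsilon r)\le f_s(x(t))+f_s(x(s))<\infty .$$

Since $x(s)$ is the only minimizer of $f_s$, it follows that

$$f_s(x(t)+\varepsilon r)<f_s(x(t)).$$

If $s<t$, then $f_s$ is a convex combination of $f_0$ and $f_t$. As $f_t$ cannot decrease from $x(t)$, we get $r\in\Gamma_0$. In the same way, $r\in\Gamma_1$ if $s>t$.

Consequently all chords $x(t)-x(s)$ with $s<t$, and all chords $x(s)-x(t)$ with $s>t$, are nonnegative combinations of the elements of

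$$\tau=(R\cap\Gamma_1)\cup\bigl(-(R\cap\Gamma_0)\bigr).$$

A vanishing convex combination of elements of $\tau$ would give $0\in\Gamma_0$, $0\in\Gamma_1$ or $\Gamma_0\cap\Gamma_1\ne\emptyset$. So $0\notin\operatorname{conv}\tau$, and there is a unit vector $\pi(t)$ with $\pi(t)^Tr\ge\gamma$ for all $r\in\tau$. By the triangle inequality,

$$\operatorname{sign}(s-t)\;\pi(t)^T\bigl(x(s)-x(t)\bigr)\ge\gamma\,|x(s)-x(t)|\qquad\text{for all }s\in[0,1].\tag{8}$$

Adding the cases $s=0$ and $s=1$ gives (6). In turn, (6) shows that any two points of the path are at distance at most $D/\gamma$.

Choose a $\gamma/2$-net of the unit sphere with at most $(1+4/\gamma)^n\le(5/\gamma)^n$ points. Replace each $\pi(t)$ by a nearest point of the net. Then (8) holds with $\gamma/2$ in place of $\gamma$.

Take a partition $0=t_0<\dots<t_N=1$ and write $x_k=x(t_k)$. Let $k_1<\dots<k_J$ be the indices in $\{1,\dots,N-1\}$ to which a given point $\pi$ of the net is assigned. For $j<J$,

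$$\frac\gamma2\,|x_{k_j+1}-x_{k_j}|\le\pi^T(x_{k_j+1}-x_{k_j})\le\pi^T(x_{k_{j+1}}-x_{k_j}).$$

The first inequality is (8) at $t_{k_j}$, and the second follows from (8) at $t_{k_{j+1}}$. The right-hand sides add up to $\pi^T(x_{k_J}-x_{k_1})$. By (8) again, this is at most $\pi^T(x_N-x_0)\le D$.

The step starting at $k_J$ has length at most $D/\gamma$. So the steps assigned to $\pi$ have total length at most $3D/\gamma$. Summing over the net and adding the step from $x_0$ to $x_1$, we obtain

$$\sum_k|x_{k+1}-x_k|\le\bigl(3(5/\gamma)^n+1\bigr)D/\gamma\le CD.$$

In the general case, apply this result to the $\mathcal A$-convex functions $f_i+\varepsilon|x-\xi_i|^2$. Up to a constant, their convex combination is

$$f_t+\varepsilon|x-(1-t)\xi_0-t\xi_1|^2 ,$$

which has a unique minimizer $x^\varepsilon(t)$. We use two standard properties of this regularization. As $\varepsilon\to0$, every cluster point of $x^\varepsilon(t)$ minimizes $f_t$. If $f_t$ has minimizers, then $x^\varepsilon(t)$ tends to the one nearest to $(1-t)\xi_0+t\xi_1$.

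By (ii), $x^\varepsilon(0)$ and $x^\varepsilon(1)$ converge. By (6), $x^\varepsilon(t)$ then stays bounded, which proves (a). Both (6) and (7) pass to the pointwise limit. ∎

**Remark 1.** A proximity estimate such as (6) does not imply finite length, even if it holds on every subinterval; the von Koch curve satisfies such an estimate. The proof of (7) uses the fact that one vector $\pi(t)$ serves for the whole past and the whole future of $x(t)$.

For the recourse problem, Theorem 1 and the Lemma give our main result. Here $C$ is the constant belonging to the set $\mathcal A$ of the Lemma.

**Theorem 2.** *For the program (1), (2) assume:*

(i) *$F,G$ are admissible, and $f(x;F)$, $f(x;G)$ are both finite for some $x$.*

(ii) *The program has an optimal solution under $F$ and under $G$.*

*Put $D=|x(G)-x(F)|$.*

*Then:* (a) *$x(F_t)$ exists for all $t\in[0,1]$, and $\operatorname{var}_t x(F_t)\le CD$. Moreover, any two prescribed optimal solutions for $F$ and $G$ are joined by a selection of optimal solutions whose variation is at most $C$ times their distance.*

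(b) *The Gâteaux differential $dx(F_t;G-F)$ exists for almost every $t$, and*

$$\int_0^1|dx(F_t;G-F)|\,dt\le CD.$$

(c) *Let $\lambda>0$. For all $t$ outside a set of measure at most $2C/\lambda$,*

$$|x(F_s)-x(F_t)|\le\lambda D\,|s-t|\qquad\text{for all }s\in[0,1].$$

**Proof.** For (a), take $\xi_0=\xi_1=0$ in Theorem 1, or take for $\xi_0,\xi_1$ the two prescribed solutions. Part (b) is Lebesgue's theorem on functions of bounded variation.

In (c) we may suppose $D>0$. Each exceptional $t$ is an end point of an interval $I$ over which the increment of the path has norm greater than $\lambda D|I|$. The union of these intervals differs from the union of their interiors by a countable set. Any compact subset of the latter union is covered by two finite families of such intervals, each family having disjoint interiors. By (a), each family has total length at most $C/\lambda$. ∎

**Remark 2.** Suppose that $P,T,W$ are integer matrices, and that the entries of $P$ and the maximal minors of $(T\ \,W)$ are at most $\Delta$ in absolute value. By Cramer's rule, $\mathcal A$ can be replaced by the set of all integer vectors with entries in $[-\Delta,\Delta]$. Then $C$ depends on $n$ and $\Delta$ only. In particular, for totally unimodular data it depends only on the number of first-stage variables, however large the second stage is.

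Nothing is asserted at a prescribed level such as $t=0$, and the path need not be continuous. Already for (3) with $m=n=1$, the solution is a quantile, which may jump.

In [7] the differential also serves as an influence curve, and for that purpose it should be linear in the contaminating distribution. This holds almost everywhere on each finite family of mixtures.

**Theorem 3.** *Assume that $G_0,\dots,G_k$ are admissible, that (1), (2) has an optimal solution under each of them, and that all $f(x;G_i)$ are finite at a common point $x$.*

*Then the map $w\mapsto x(w):=x(\sum_i w_iG_i)$ is defined on the whole $k$-dimensional simplex of weights. It is Fréchet differentiable at almost every point of the simplex.*

**Proof.** Existence follows by repeated use of Theorem 2(a). In the interior of the simplex, $x(w)$ is the pointwise limit of the solutions regularized by $\varepsilon|x|^2$. These are continuous in $w$, so $x(w)$ is measurable.

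By Theorem 2, the map has bounded variation on every segment, so its partial derivatives exist almost everywhere. A measurable map with this property is approximately differentiable almost everywhere [9, Theorem 3.1.4]. Thus for almost every interior point $w$ there is a linear map $L$ such that, for each $\eta\in(0,1)$, the set

$$E=\{w':\ |x(w')-x(w)-L(w'-w)|\le\eta|w'-w|\}$$

has density one at $w$.

Let $w'$ be any point with $\rho=|w'-w|>0$ small enough. Then $E$ fills more than half of the ball with centre $w'$ and radius $\eta\rho$. It therefore contains two points $w'\pm v$ with $|v|\le\eta\rho$. Theorem 2(a), applied to the segment between them, gives

$$|x(w')-x(w'+v)|\le C|x(w'+v)-x(w'-v)|\le C(2\|L\|+4)\eta\rho .$$

Since $w'+v\in E$, we conclude that

$$|x(w')-x(w)-L(w'-w)|\le(2C+1)(\|L\|+2)\,\eta\rho .$$

As $\eta$ is arbitrary, $L$ is the Fréchet derivative. ∎

We turn to integer decisions. Let $f^I(x;F)$ be the objective obtained from (1), (2) by requiring $x$, and a fixed subset of the components of $y$, to be integer. It equals $+\infty$ outside $\mathcal X\cap\mathbb Z^n$. Convexity is now lost, and a ball of radius $D$ contains of the order of $D^n$ candidate decisions. Only $O(D)$ of them are needed.

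**Theorem 4.** *Assume:*

(i) *$P,T,W$ are integer matrices.*

(ii) *$F,G$ are admissible, and $f^I(x;F)$, $f^I(x;G)$ are both finite for some $x$.*

(iii) *$x^F$ minimizes $f^I(\cdot\,;F)$ and $x^G$ minimizes $f^I(\cdot\,;G)$.*

*Then there is a piecewise constant selection of minimizers of $f^I(\cdot\,;F_t)$, $0\le t\le1$, leading from $x^F$ to $x^G$, whose number of jumps and whose variation are both at most $C'|x^G-x^F|$. The constant $C'$ depends on $P,T,W$ only.*

**Proof.** We first establish proximity to the relaxation (1), (2). For finitely many scenarios and pure integer recourse, such a result is proved in [4].

By (i), each $r\in R$ has a positive multiple $u(r)\in\mathbb Z^n$ for which all $e_B(u(r))$ are integer. Let $N$ be the number of bases of $W$, and put $\rho=nN\max_r|u(r)|$.

Let $|d|>\rho$. Write $d$ as a nonnegative combination of at most $n$ elements of $R(d)$. One of them, say $r$, has coefficient at least $|d|/n$. For $u=u(r)$, both $Nu$ and $d-Nu$ then lie in $K(d)$. In particular $u$ and $d-u$ are conformal, and $\|d-u\|_1\le\|d\|_1-1$. We claim that, for every admissible distribution and every $x\in\mathbb Z^n$,

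$$f^I(x+u)+f(x+d-u)\le f^I(x)+f(x+d).\tag{9}$$

Let $y$ be a mixed-integer recourse decision for $x$, and let $y'$ be a relaxed one for $x+d$. In the representation (5) of $e=y'-y$, some $\theta_B$ is at least $1/N$. For this basis, $e_B(u)$ and $e_B(d-Nu)$ lie in $O$, and

$$\theta_Be_B(d)-e_B(u)=(N\theta_B-1)e_B(u)+\theta_Be_B(d-Nu)\in O .$$

Thus the integer vector $e'=e_B(u)$ satisfies $e'\in O$ and $e-e'\in O$. The exchange used in the Lemma now proves (9).

If $x$ minimizes $f^I$, repeated use of (9) moves any point to within $\rho$ of $x$ without increasing $f$. By lower semicontinuity, $f$ has a minimizer within $\rho$ of $x$. If $x'$ minimizes $f$, repeated use of (9) moves any integer point to within $\rho$ of $x'$ without increasing $f^I$. So $f^I$, if finite somewhere, has a minimizer within $\rho$ of $x'$.

Put $D=|x^G-x^F|$. If $D=0$, the constant selection is optimal, so let $D\ge1$. Choose relaxed optimal solutions within $\rho$ of $x^F$ and $x^G$. By Theorem 2(a), join them by a path $x(t)$ of relaxed optimal solutions with variation $\ell\le C(D+2\rho)$.

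The range of this path is covered by at most $\ell+1$ unit balls. Hence the set $\Lambda$ of integer points within $\rho$ of it has at most $(\ell+1)(2\rho+3)^n$ elements. For $0<t<1$, the integer optimal value is the minimum of the affine functions $t\mapsto f^I(x;F_t)$ over those $x\in\Lambda$ for which they are finite. It therefore has at most $|\Lambda|$ linear pieces.

Choose $t_j$ in the interior of the $j$th piece, and choose an integer minimizer for $F_{t_j}$ within $\rho$ of $x(t_j)$. It is optimal on the whole piece. Together with $x^F$ at $t=0$ and $x^G$ at $t=1$, these points form a selection with at most $|\Lambda|+1$ jumps. Its variation is at most $\ell+2\rho(|\Lambda|+1)$. Both quantities are $O(D)$. ∎

The length bound also limits the number of programs met in following the path for sampled data. For simple recourse with $\nu$ scenarios, counting cells gives $O(\nu^n)$ linear pieces of the optimal value. For random scenarios the expected number is linear in $\nu$. A related estimate for the breakpoints of regression quantiles is due to Portnoy [15].

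**Theorem 5.** *For the simple recourse problem (1), (3) assume:*

(i) *$\mathcal X$ is a nonempty polytope with $N_{\mathcal X}$ nonempty faces.*

(ii) *$F$ and $G$ assign fixed probabilities, possibly zero, to scenarios $b^1,\dots,b^\nu$.*

(iii) *The numbers $b_i^k$ are random, and each has a conditional density bounded by $\kappa$, given all the others.*

*Then the expected number of linear pieces of $t\mapsto\min_xf(x;F_t)$ is at most*

$$N_{\mathcal X}\Bigl(1+2C\kappa\,\nu\,\operatorname{diam}\mathcal X\,\sum_{i=1}^m|a_i|\Bigr).$$

**Proof.** The optimal set is constant on the interior of each piece, and these sets are disjoint for different pieces. Classify the points of $\mathcal X$ by their smallest face and by the signs of all $a_i^Tx-b_i^k$. Each class is relatively open and convex, and the objective is affine on it. If one point of a class is optimal, all are. So the number of pieces is at most $N_{\mathcal X}(1+S)$, where $S$ is the total number of changes of the signs of the $a_i^Tx(F_t)-b_i^k$, zero being counted as a third sign.

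Fix $i,k$ and write $b=b_i^k$. Let $x^+(t)$ and $x^-(t)$ be the least-norm solutions obtained when $(a_i^Tx-b)^+$ is replaced by $0$ and by $a_i^Tx$, respectively. These are step functions which do not depend on $b$. By Theorem 1, each has variation at most $C\operatorname{diam}\mathcal X$.

Being the least-norm minimizer of a convex function is a local property. Therefore

$$a_i^Tx(F_t)<b\iff a_i^Tx^+(t)<b,\qquad a_i^Tx(F_t)>b\iff a_i^Tx^-(t)>b .$$

For a real step function, the number of crossings of the level $b$, integrated over $b$, equals the variation. Conditionally on the other data, the expected contribution of $(i,k)$ to $S$ is thus at most $2\kappa C|a_i|\operatorname{diam}\mathcal X$. Summation completes the proof. ∎

**Example.** The constant in Theorem 2 must grow exponentially with $n$, even for totally unimodular data. The construction is in the spirit of known exponential examples in parametric programming [2, 13].

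Let $n=2N$ and $x=(u,v)\in[0,1]^{2N}$. Minimize $\sum_{k=1}^N\varepsilon^kg_k$, where

$$g_k=(2^{-k}-t)u_k+(t-1+2^{-k})v_k+\sum_{j<k}2^{-j}\bigl[(u_k-v_j)^++(v_k-u_j)^+\bigr].$$

This is a problem (1), (3) with a totally unimodular matrix, in which one scenario is contaminated by another. Indeed, $(1-t)u_k$ and $tv_k$ are expectations of $(u_k-b)^+$ and $(v_k-b')^+$ with $b,b'\in\{0,1\}$.

Let $t$ be an odd multiple of $2^{-N-1}$, with binary digits $\beta_1,\beta_2,\dots$. If $u_j=\beta_j$ and $v_j=1-\beta_j$ for $j<k$, then

$$g_k=\Bigl(2^{-k}+\sum_{j<k}2^{-j}\beta_j-t\Bigr)(u_k-v_k).$$

Its only minimizer is $u_k=\beta_k$, $v_k=1-\beta_k$. The functions are polyhedral, so for small $\varepsilon$ this lexicographic minimizer is the unique optimal solution at all $2^N$ such values of $t$. The path has length at least $\sqrt2\,(2^N-1)$, while its ends are at most $\sqrt{2N}$ apart.

It is natural to ask whether condition (4) is merely convenient. For penalty models it is exactly the right condition. The proof contains a converse to the theorem of Stewart and Todd [18, 19] that diagonally weighted projections onto a fixed subspace are uniformly bounded.

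**Theorem 6.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex and affine on no line. Consider the program*

$$\text{minimize } E_F\{q^Tx+\psi(x-b)\}\quad\text{on }\mathbb R^n$$

*with random $(q,b)$. Let $F,G$ range over the pairs of compactly supported distributions for which the optimal solution is unique under every $F_t$. The following statements are equivalent:*

(a) *$\psi$ is $\mathcal A$-convex for some finite set $\mathcal A$.*

(b) *There is $M$ such that $\operatorname{var}_tx(F_t)\le M|x(G)-x(F)|$ for all such pairs.*

(c) *There is $M$ such that $|x(F_t)-x(F)|\le M|x(G)-x(F)|$ for all such pairs and all $t$.*

**Proof.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

Consider the Hessians at $0$ of the convolutions of $\psi$ with smooth, compactly supported probability densities. They form a convex set of positive semidefinite matrices. By translation of the density, this set contains the Hessians of all such convolutions at all points. Their common kernel is trivial, since $\psi$ is affine on no line. So the positive definite members exist and are dense in the set. Let $\mathcal H$ consist of their positive multiples.

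Take two such convolutions $\Psi_A,\Psi_B$ with positive definite Hessians $A,B$ at $0$. The functions

$$\Psi_A(x)-\nabla\Psi_A(0)^Tx,\qquad\Psi_B(x-\varepsilon v)-\nabla\Psi_B(0)^Tx$$

are objectives of the required form, with minimizers $0$ and $\varepsilon v$. For small $\varepsilon$, the implicit function theorem and convexity show that every contaminated program has the unique solution

$$x(F_t)=\varepsilon\,\bigl((1-t)A+tB\bigr)^{-1}tBv+O(\varepsilon^2).$$

Hence $\|(A+B)^{-1}B\|\le M$ for all $A,B\in\mathcal H$. By transposition,

$$|Bv|\le M|(A+B)v|,\qquad A,B\in\mathcal H,\quad v\in\mathbb R^n.\tag{10}$$

*Step 1. For each $u\ne0$, $\ \inf_{A\in\mathcal H}u^TAu/|Au|>0$.*

Otherwise there are $A_l\in\mathcal H$ with $|A_lu|=1$ and $u^TA_lu\to0$. Pass to a subsequence along which orthonormal eigenvectors $e_i^l$ converge to $e_i$ and the eigenvalues $\lambda_i^l$ converge in $[0,\infty]$. Let $I$ be the set of indices with finite limits, and let $\Pi$ be the orthogonal projection onto the span of $e_i$, $i\in I$.

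We have $\lambda_i^l(u^Te_i^l)^2\to0$ for all $i$. This gives $u^Te_i=0$ for $i\notin I$, and $\lambda_i^l\,u^Te_i^l\to0$ for $i\in I$. Hence $\Pi u=u$ and $\Pi A_lu\to0$. Fix $k$ and put

$$v_l=\sum_{i\in I}(u^Te_i^l)\,e_i^l-\sum_{i\notin I}\frac{e_i^TA_ku}{\lambda_i^l}\,e_i^l .$$

Then $v_l\to u$ and $(A_l+A_k)v_l\to\Pi A_ku$ as $l\to\infty$. By (10), $1=|A_ku|\le M|\Pi A_ku|$, which is false for large $k$.

*Step 2. For each subspace $S$, the projections $\Pi_S^A$ onto $S$ that are orthogonal for the scalar product $u^TAv$ are bounded uniformly in $A\in\mathcal H$.*

Otherwise there are $A_l\in\mathcal H$ and unit vectors $b_l$ such that $r_l=\Pi_S^{A_l}b_l-b_l$ satisfies $|r_l|\to\infty$ and $r_l/|r_l|\to u\in S$. Since $u^TA_lr_l=0$,

$$u^TA_lu=(u-r_l/|r_l|)^TA_lu=o(|A_lu|),$$

contrary to Step 1.

*Step 3. For each ordered orthonormal basis $e=(e_1,\dots,e_n)$ there is $\varepsilon>0$ such that $u^TAv\ge0$ for all $A\in\mathcal H$ and all $u,v$ in the cone*

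$$K_e=\{u:\ a^Tu\ge0\text{ for }a\in\mathcal A_e\},\qquad\mathcal A_e=\{\varepsilon e_i-e_{i+1}:i<n\}\cup\{e_n\}.$$

Let $S_i$ be the span of $e_1,\dots,e_i$. Choose $\Lambda$ bounding all $\|\Pi^A_{S_i}\|$, and put $\varepsilon=1/(1+\Lambda)$. The vectors $\tilde e_i=e_i-\Pi^A_{S_{i-1}}e_i$ form an $A$-orthogonal basis. The $i$th coordinate of $u=\sum_j u_je_j$ in this basis is

$$e_i^T\Pi_{S_i}^Au=u_i+\sum_{j>i}u_j\,e_i^T\Pi^A_{S_i}e_j .$$

On $K_e$ we have $0\le u_{j+1}\le\varepsilon u_j$, so this coordinate is at least $u_i(1-\Lambda\varepsilon/(1-\varepsilon))=0$. Two vectors with nonnegative coordinates in an $A$-orthogonal basis satisfy $u^TAv\ge0$.

*Step 4. Finitely many of these cones suffice.*

Let $\Omega$ be the family of convex cones $Q\subset\mathbb R^n\setminus\{0\}$ that contain exactly one of $a,-a$ for each $a\ne0$. It is a closed subset of the product space $\{0,1\}^{\mathbb R^n\setminus\{0\}}$, hence compact. By separation and induction on $n$, its members are precisely the cones $Q_e$ of vectors that are lexicographically positive in some ordered orthonormal basis $e$.

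Since $\mathcal A_e\subset Q_e$, the open sets $\{Q:\mathcal A_e\subset Q\}$ cover $\Omega$. Choose a finite subcover. Let $\mathcal A$ consist of the corresponding sets $\mathcal A_e$ and the coordinate unit vectors.

Let $u,v$ be conformal for $\mathcal A$. Choose $w$ near $u+v$ and orthogonal to no element of $\mathcal A$. If $w$ is near enough, then for $a\in\mathcal A$ the inequality $a^Tw>0$ implies $a^Tu\ge0$ and $a^Tv\ge0$. The lexicographic cone of a basis starting with $w/|w|$ contains one of the chosen sets $\mathcal A_e$. Then $a^Tw>0$ for all $a\in\mathcal A_e$, and so $u,v\in K_e$.

By Step 3 and density, $u^T\nabla^2\Psi(x)v\ge0$ for each of our convolutions $\Psi$ and each $x$. Integration over the parallelogram spanned by $u,v$ gives (4) for $\Psi$. Letting the density shrink to the origin gives (4) for $\psi$. ∎

**Remark 3.** The Euclidean penalty $\psi(x)=|x|$ with $n\ge2$ violates these conditions. Its Hessian at a unit vector $w$ is $A=I-ww^T$, which lies in the closure of $\mathcal H$. For a unit vector $u\neq\pm w$, the ratio $u^TAu/|Au|$ is the sine of the angle between $u$ and $w$, so Step 1 fails. Theorem 2(a) thus does not extend to second order cone recourse.

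Finally we show that the technology matrix cannot be allowed to have an arbitrary distribution. Take $\varphi=|a^Tx-b|$, which is (2) with $T=a^T$, $W=(-1,1)$, $q=(1,1)^T$ and $h=b$. We use a category argument. Gruber and Sorger [10] used category to obtain infinite measure of the shadow boundaries of typical convex bodies.

**Theorem 7.** *For each $\varepsilon\in(0,1)$ there are compactly supported distributions $F,G$ of $(a,b)\in\mathbb R^2\times\mathbb R$ such that the program*

$$\text{minimize } E_{F_t}|a^Tx-b|\quad\text{on }[0,1]\times\mathbb R$$

*has the following properties:*

(a) *The optimal solution is unique and continuous in $t\in[0,1]$.*

(b) *The Gâteaux differential $dx(F_t;G-F)$ fails to exist on a set of $t$ of measure at least $1-\varepsilon$. In particular, the path has infinite length.*

**Proof.** Write $x=(s,w)$. Let $\mathcal P$ be the set of distributions $\mu$ on $\{|a|=1,\ |b|\le2\}$ with $E_\mu|a_2|>0$. In the weak topology it is an open subset of a compact metric space, hence a Baire space. Put $g_\mu(x)=E_\mu|a^Tx-b|$, and let $M_\mu(s)$ be the set of minimizers of $g_\mu(s,\cdot)$. This is a nonempty compact interval, and it depends upper semicontinuously on $(\mu,s)$.

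Let $E_N(\mu)$ be the set of $s\in(0,1)$ for which some $s'$ with $s<s'<\min(1,s+1/N)$ satisfies

$$\operatorname{dist}\bigl(M_\mu(s),M_\mu(s')\bigr)>N(s'-s),$$

where dist is the least distance between points of the two sets. This condition is open in $(\mu,s)$. By Fatou's lemma, the set $\mathcal O_N$ of those $\mu$ for which $E_N(\mu)$ has measure greater than $1-1/N$ is open.

We show that $\mathcal O_N$ is dense. Any element of $\mathcal P$ can be approximated by a finitely supported one, with $a_2\ne0$ and $|b|<2$ at each atom, for which the products of the masses with $|a_2|$ have rational ratios. Splitting the atoms and shifting $b$ slightly, we reach a distribution $\mu$ with

$$g_\mu(s,w)=\omega\sum_{j=1}^{2J}|w-\ell_j(s)|,$$

where $\omega>0$ and the $\ell_j$ are distinct affine functions. Then $M_\mu(s)=[\alpha(s),\beta(s)]$ is the interval between the two middle values of the $\ell_j(s)$. The functions $\alpha,\beta$ have a Lipschitz constant $\Lambda$, and $\alpha<\beta$ except at finitely many points. Outside $M_\mu(s)$, the slope of $g_\mu(s,\cdot)$ is at least $2\omega$ in absolute value.

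Choose $Y>\max_{[0,1]}(|\alpha|+|\beta|)$, an even integer $L>N$ and $0<\eta<2\omega$. Add to $g_\mu$ the function

$$\eta\sum_{j=1}^{L-1}\bigl|w+(-1)^jYL^2(s-j/L)\bigr| .$$

Up to a positive factor the sum is $g_{\mu'}$ with $\mu'\in\mathcal P$, and $\mu'\to\mu$ as $\eta\to0$ for fixed $L$.

Let $s\in(i/L,(i+1)/L)$ be at distance at least $L^{-2}$ from both ends of this interval. On $|w|<Y$ the added function is affine in $w$, with slope $(-1)^i\eta$. So $M_{\mu'}(s)$ is $\{\alpha(s)\}$ for even $i$ and $\{\beta(s)\}$ for odd $i$. Taking $s'=s+1/L$, we find that $s\in E_N(\mu')$ provided that $s'<1$ and

$$\beta(s)-\alpha(s)>(N+\Lambda)/L .$$

The measure of the set of such $s$ tends to one as $L\to\infty$. This proves density.

The distributions with full support also form a dense $G_\delta$ subset of $\mathcal P$. Choose one of them, $\mu$, lying in every $\mathcal O_N$. Any two distinct points of the plane are strictly separated by a nonempty open set of lines $a^Tx=b$ in the support, so $g_\mu$ is strictly convex. Thus $M_\mu(s)=\{m(s)\}$ with $m$ continuous. Almost every $s$ lies in infinitely many $E_N(\mu)$, and at such $s$

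$$\limsup_{s'\downarrow s}\frac{|m(s')-m(s)|}{s'-s}=\infty .\tag{11}$$

Let $U,\delta_0,\delta_1$ be the distributions with $a=(1,0)^T$ and with $b$ uniform on $[0,1]$, $b=0$ and $b=1$, respectively. Choose $\theta\in(0,1)$ with $\theta/(1-\theta)=\varepsilon/2$, and put

$$F=\theta\mu+\tfrac12(1-\theta)(U+\delta_0),\qquad G=\theta\mu+\tfrac12(1-\theta)(U+\delta_1).$$

Up to a positive factor and a term depending on $t$ only, the objective under $F_t$ is

$$\tfrac\varepsilon2\,g_\mu(s,w)+\tfrac12(s-t)^2 .$$

Its unique minimizer is $(s(t),m(s(t)))$. Here $s(t)$ is the proximal point of $t$ for the convex, $\varepsilon/2$-Lipschitz function $\frac\varepsilon2\min_wg_\mu(\cdot,w)$ on $[0,1]$. So $s(t)$ is nondecreasing and $1$-Lipschitz, and $|s(t)-t|\le\varepsilon/2$. This proves (a).

The derivative $\dot s$ takes values in $[0,1]$ and has integral at least $1-\varepsilon$. It is therefore positive on a set of measure at least $1-\varepsilon$. By change of variables, (11) holds at $s(t)$ for almost every $t$ in this set. For these $t$, the right difference quotients of $m(s(t))$ are unbounded. Since a path of finite length is differentiable almost everywhere, (b) follows. ∎

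If $T$ and $W$ are random but take values in a fixed finite set, Theorems 2 and 3 remain valid: one takes the union of the sets $\mathcal A$ supplied by the Lemma. The best order of the constant in Theorem 2 is not determined here. The Example shows that it is at least exponential in $n$, and we do not claim that the value $(5/\gamma)^{n+1}$ is sharp.
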